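\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ha}{{\hat\alpha}}
\newcommand{\hb}{{\hat\beta}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\du}{\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{An eigenvalue test of logarithmic size for the stability of incommensurate fractional differential systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear systems of $n$ Caputo equations with arbitrary orders in $(0,1]$ and an arbitrary coefficient matrix $A$. Let $\delta$ be the distance from $A$ to the matrices whose fractional spectrum meets the imaginary axis, and let $\kappa=(1+\|A\|)^2/\delta$. For $\delta>0$, we show that the number of unstable characteristic roots equals the number of eigenvalues, in one fixed region, of an explicit matrix of size $2n(\lceil\log_2\kappa\rceil+9)$. In comparison, approximation by commensurate orders can need a size of order $\sqrt\kappa$ to handle all matrices with a given $\kappa$. Next, we show how to compute $\delta$ to any accuracy without a structural assumption on $A$. This yields a necessary and sufficient stability criterion with a computable certificate. For rational $A$, efficiently computable orders and $\delta>0$, it also yields an algorithm whose bit cost is polynomial in the input size and in $\log\kappa$. Finally, we consider all eigenvalue tests that use a pencil $vE-F-UAV$, with $E,F,U,V$ independent of $A$, and that are valid for complex $A$. In this class the size $n\log\kappa$ is optimal up to an absolute constant, for $n\ge2$, large $\kappa$ and the worst choice of orders.
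\end{abstract}

\noindent{\bf Key words:} Incommensurate fractional systems, fractional spectrum, stability radius, eigenvalue problem, rational approximation

\medskip
\noindent{\bf Running title:} A stability test of logarithmic size

\section{Introduction}

This paper concerns the problem of deciding whether the Caputo system
\begin{equation}\label{sys}
 {}^C D^{\alpha_j}_{0^+}x_j(t)=\sum_{l=1}^n a_{jl}x_l(t),\qquad t>0,\quad j=1,\dots,n,
\end{equation}
with orders $\alpha_j\in(0,1]$ is stable. By a theorem of Deng, Li and L\"u \cite{Deng}, all solutions tend to zero if every zero of $\det(\diag(z^{\alpha_1},\dots,z^{\alpha_n})-A)$ has negative real part. The difficulty lies in verifying this condition. Explicit stability regions are known for $n=2$ \cite{BK}. Frequency domain criteria \cite{Bus,Sabatier,Stanis} and decompositions of the parameter space \cite{YH} admit arbitrary orders, but we know of no bound for the work that they need to reach a certified answer. For rational orders the problem becomes algebraic \cite{Petras}, with a degree that grows with the common denominator.

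Diethelm, Hashemishahraki, Thai and Tuan \cite[Theorem 4.6]{DHTT} reduced the general case to the rational one: the spectral condition holds if and only if it holds, with a sufficient margin, for suitable nearby rational orders. Diethelm and Hashemishahraki \cite{DH} recently simplified the resulting eigenvalue problem and extended it to orders with rational ratios. For other orders they use the same reduction. Two problems remain. First, the reduction needs a lower bound for the stability radius. The bound in \cite{DHTT} requires $A+A^{\mathrm T}$ to be negative definite, and the general case is left open in \cite[Section 7]{DHTT} and \cite[Section 5]{DH}. Second, the size of the eigenvalue problem can grow like a power of the reciprocal of that radius.

We address both problems. Let $\delta$ be the distance from $A$ to the matrices with a characteristic root on the imaginary axis, and put $\kappa=(1+\|A\|)^2/\delta$. Our results are as follows.
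\begin{itemize}
\item If $\delta>0$, the unstable roots are counted exactly by an explicit matrix of size $2n(\lceil\log_2\kappa\rceil+9)$ (Theorem \ref{thm:count}). The orders affect this size only through $\kappa$. Approximation by commensurate orders can need size $\sqrt\kappa/2$ to cover all matrices with a given $\kappa$, already for $n=4$ (Example \ref{ex:rational}).
\item For every $A$ and all orders, there is a necessary and sufficient stability criterion that needs no advance knowledge of $\delta$ (Theorem \ref{thm:equiv}). For rational $A$ and efficiently computable orders, $p$ binary places of $\delta$ can be found in time polynomial in $p$ and the input size. If also $\delta>0$, stability can be decided in time polynomial in $\log\kappa$ and the input size (Theorem \ref{thm:cost}).
\item The order $n\log\kappa$ is optimal in the worst case among tests that inspect the eigenvalues of a pencil $vE-F-UAV$ and are valid for complex $A$ (Theorems \ref{thm:lower} and \ref{thm:opt}). For the subclass of diagonal tests, which contains the test of \cite{DH} and ours, validity for real $A$ suffices when $n\ge4$.
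\end{itemize}

Our construction builds on an idea of Nakatsukasa and Trefethen \cite{NT}. Rational functions of $z$ approximate a fractional power on $[0,1]$ only at a root-exponential rate \cite{Stahl}, whereas rational functions of $\log z$ do so at a geometric rate. We use the substitution $z=\exp(v-1/v)$, which treats the branch points $0$ and $\infty$ together and gives estimates that are uniform in the orders. The lower bound rests on a rigidity property of correct tests and on the classical length--area method.

Section \ref{s2} fixes the notation and provides estimates for the exponential series. Section \ref{s3} constructs the eigenvalue problem. Section \ref{s4} contains the stability criterion and the algorithms. The lower bound is proved in Section \ref{s5}, and two examples follow in Section \ref{s6}.

\section{Preliminaries}\label{s2}

We write $M_n(\C)$ for the complex $n\times n$ matrices, $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mu(X)=\min_{\|x\|=1}\|Xx\|$ for the smallest singular value. Let $\C_-=\{\Re z<0\}$ and $\C_{\ge0}=\{\Re z\ge0\}$. For $\ha=(\alpha_1,\dots,\alpha_n)\in(0,1]^n$ put $\Lambda_\ha=\diag(\alpha_1,\dots,\alpha_n)$ and $z^\ha I=\diag(z^{\alpha_1},\dots,z^{\alpha_n})$, with principal branches. As in \cite{DHTT}, the $\ha$-order spectrum of $A$ is
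\[
 \sigma_\ha(A)=\{z\in\C:\det(z^\ha I-A)=0\}.
\]

\begin{definition}
Let $A\in M_n(\C)$ and $\ha\in(0,1]^n$. We call $A$ \emph{stable} if $\sigma_\ha(A)\subset\C_-$. We denote by $u_\ha(A)$ the number of zeros of $\det(z^\ha I-A)$ with $\Re z>0$, counted with multiplicity. The \emph{margin} and the \emph{condition number} of $A$ are
\[
 \delta_\ha(A)=\min_{\Re z=0}\mu(z^\ha I-A),\qquad
 \kappa_\ha(A)=\frac{(1+\|A\|)^2}{\delta_\ha(A)}.
\]
When $A$ and $\ha$ are fixed, we write $\delta$ and $\kappa$.
\end{definition}

The minimum exists because $\mu(z^\ha I-A)$ is continuous on $\iu\R$ and tends to infinity with $|z|$. Thus $\kappa<\infty$ exactly when $\sigma_\ha(A)\cap\iu\R=\emptyset$, and $A$ is stable exactly when $\kappa<\infty$ and $u_\ha(A)=0$. Taking $z=0$ gives $\delta\le\mu(A)\le\|A\|$, so $\kappa\ge4$. The margin is the norm of the smallest complex perturbation of $A$ that creates a root on $\iu\R$. For stable $A$ it is the stability radius denoted by $\delta^2_\ha(A)$ in \cite{DHTT}.

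Put
\[
 s_m(x)=\sum_{k=0}^m\frac{x^k}{k!},\qquad \Sigma=\{x\in\C:\Re x\ge0,\ |\Im x|\le\pi/2\}.
\]
Part (i) of the next lemma is due to Cody, Meinardus and Varga \cite{CMV}. The persistence of such estimates in unbounded complex domains is also known, see Saff and Varga \cite{SV}. We include a proof to obtain explicit constants.

\begin{lemma}\label{lem:exp}
Let $m\ge0$.
\begin{itemize}
\item[(i)] For $t\ge0$, we have $0\le 1/s_m(t)-e^{-t}\le2^{-m}$.
\item[(ii)] For $x\in\Sigma$, we have $s_m(x)\ne0$ and $|1/s_m(x)-e^{-x}|\le48\cdot2^{-m}$.
\item[(iii)] For $x\in\Sigma$ and $a,b\in(0,1]$, we have $|e^{-ax}-e^{-bx}|\le2|\log(a/b)|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $k>m$, the coefficient of $t^k/k!$ in $e^ts_m(t)$ is $\sum_{j\le m}\binom kj\ge2^m$. Hence
\begin{equation}\label{tail}
 0\le e^t-s_m(t)\le2^{-m}e^ts_m(t).
\end{equation}

(ii) By symmetry, let $x=t+\iu y$ with $0\le y\le\pi/2$. For $k\ge1$, the alternating series for cosine and sine give
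\[
 \Re s_k(\iu y)+\Im s_k(\iu y)\ge1+y-\frac{y^2}2-\frac{y^3}6\ge0.69 .
\]
The last inequality follows from concavity and the values at the endpoints. The bound $0.69$ also holds for $k=0$. Since $s_m(x)=\sum_{j=0}^m s_{m-j}(\iu y)t^j/j!$, we obtain $\sqrt2\,|s_m(x)|\ge0.69\,s_m(t)$. Set $s_j=0$ for $j<0$. By \eqref{tail}, we have $0\le e^t-s_{m-k}(t)\le2^{k-m}e^ts_m(t)$ for $k\le m$, and this is trivial for $k>m$. Therefore
\[
 |e^x-s_m(x)|=\Big|\sum_{k\ge0}\frac{(\iu y)^k}{k!}\big(e^t-s_{m-k}(t)\big)\Big|\le e^\pi2^{-m}e^ts_m(t).
\]
Divide by $|e^xs_m(x)|$ and note that $\sqrt2\,e^\pi/0.69<48$.

(iii) For $0<c\le1$, the derivative of $e^{-cx}$ with respect to $\log c$ has modulus $c|x|e^{-c\Re x}\le1/e+\pi/2<2$.
\end{proof}

\section{The $\ha$-order spectrum: Reduction to an eigenvalue problem}\label{s3}

Define
\[
 \Omega=\{v\in\C:\Re v>0,\ |\Im(v-1/v)|\le\pi/2\},\qquad z(v)=\exp(v-1/v).
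\]
The two solutions of $v-1/v=w$ have product $-1$. They are purely imaginary only if $w\in\iu\R$ and $|w|\ge2$. Otherwise they are distinct, and exactly one has positive real part. Since $\pi/2<2$, the function $z(v)$ maps $\Omega$ conformally onto $\C_{\ge0}\setminus\{0\}$. It extends to a homeomorphism of $\overline\Omega=\Omega\cup\{0,\infty\}$ onto $\C_{\ge0}\cup\{\infty\}$ that fixes $0$ and $\infty$. Moreover, $|\Im(v-1/v)|=|\Im v|+|\Im(1/v)|$, so
\begin{equation}\label{inSigma}
 cv\in\Sigma\quad\text{and}\quad c/v\in\Sigma\qquad\text{for } v\in\Omega,\ 0<c\le1 .
\end{equation}
With $\Lambda=\Lambda_\ha$, we have the factorization
\begin{equation}\label{T}
 T(v):=e^{-\Lambda/v}-Ae^{-v\Lambda}=\big(z(v)^\ha I-A\big)e^{-v\Lambda},\qquad v\in\Omega .
\end{equation}
Both exponentials in $T$ extend continuously to $\overline\Omega$, and $T(0)=-A$, $T(\infty)=I$. We first determine how accurately they have to be approximated.

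\begin{proposition}\label{prop:rouche}
Assume $\kappa<\infty$. Let $X,Y:\overline\Omega\to M_n(\C)$ be continuous, holomorphic in the interior, and such that
\[
 \|X(v)-e^{-\Lambda/v}\|\le\frac1{7\kappa},\qquad \|Y(v)-e^{-v\Lambda}\|\le\frac1{7\kappa}\qquad\text{for all }v\in\Omega .
\]
Then $\det(X-AY)$ has exactly $u_\ha(A)$ zeros in $\Omega$, counted with multiplicity, and each of them satisfies
\begin{equation}\label{collar}
 |\Im(v-1/v)|<\pi/2-1/\kappa .
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $v\in\Omega$ violates \eqref{collar}, and put $Z=z(v)^\ha I$. Then $Z=e^{\iu\rho\Lambda}z_0^\ha I$ for some $z_0\in\iu\R$ and some real $\rho$ with $|\rho|\le1/\kappa$. Hence
\[
 \mu(Z-A)=\mu(z_0^\ha I-e^{-\iu\rho\Lambda}A)\ge\delta-\|A\|/\kappa\ge3\delta/4 .
\]
By \eqref{T},
\[
 T(v)^{-1}=e^{v\Lambda}(Z-A)^{-1}=e^{\Lambda/v}\big(I+A(Z-A)^{-1}\big).
\]
Use the first expression for $|v|\le1$, and the second together with $\delta\le\|A\|$ for $|v|\ge1$. This gives
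\[
 \|T(v)^{-1}\|\le\frac{7e}3\cdot\frac{1+\|A\|}\delta .
\]
The same bound holds at $v=0$ and $v=\infty$. At all these points,
\[
 \|T^{-1}(X-AY-T)\|\le\frac{7e}3\cdot\frac{1+\|A\|}\delta\cdot\frac{1+\|A\|}{7\kappa}=\frac e3<1 .
\]
Thus none of the functions $\det(T+s(X-AY-T))$, $0\le s\le1$, vanishes there. In particular, they have no zeros on the boundary of the closed Jordan domain $\overline\Omega$. By the argument principle, the number of their zeros in $\Omega$ is independent of $s$. For $s=0$ it equals $u_\ha(A)$ by \eqref{T}.
\end{proof}

For $m\ge1$ and $\hb\in(0,1]^n$, consider the matrix polynomial
\begin{equation}\label{P}
 P(v)=v^m\big(s_m(v\Lambda_\hb)-A\,s_m(\Lambda_\hb/v)\big)=\sum_{j=0}^{2m}P_jv^j .
\end{equation}
Its coefficients are $P_m=I-A$ and, for $1\le k\le m$,
\[
 P_{m+k}=\frac1{k!}\Lambda_\hb^k,\qquad P_{m-k}=-\frac1{k!}A\Lambda_\hb^k .
\]
The leading coefficient is diagonal and invertible. The block companion matrix
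\[
 B_m(A,\hb)=\begin{pmatrix}
 0&I&&\\
 &\ddots&\ddots&\\
 &&0&I\\
 -P_{2m}^{-1}P_0&-P_{2m}^{-1}P_1&\cdots&-P_{2m}^{-1}P_{2m-1}
 \end{pmatrix}\in M_{2mn}(\C)
\]
has the characteristic polynomial $\det P(v)/\det P_{2m}$.

\begin{theorem}\label{thm:count}
Let $A\in M_n(\C)$ and $\ha\in(0,1]^n$ satisfy $\sigma_\ha(A)\cap\iu\R=\emptyset$, and let $m\ge\log_2\kappa+9$. Let $\hb=\ha$ or, more generally, let $\hb\in(0,1]^n$ satisfy
\begin{equation}\label{beta}
 |\log(\beta_j/\alpha_j)|\le2^{-m}\qquad\text{for all } j .
\end{equation}
Then $B_m(A,\hb)$ has exactly $u_\ha(A)$ eigenvalues in $\Omega$, counted with algebraic multiplicity, and each of them satisfies \eqref{collar}.
\end{theorem}

\begin{proof}
Put $X(v)=s_m(\Lambda_\hb/v)^{-1}$ and $Y(v)=s_m(v\Lambda_\hb)^{-1}$. By \eqref{inSigma} and Lemma \ref{lem:exp}(ii), (iii), these rational functions have no poles in $\overline\Omega$. They differ from $e^{-\Lambda/v}$ and $e^{-v\Lambda}$, respectively, by at most $50\cdot2^{-m}\le50/(512\kappa)<1/(7\kappa)$. Since they commute, $X-AY=v^{-m}P(v)XY$. Both $X$ and $Y$ are invertible on $\Omega$, so Proposition \ref{prop:rouche} gives the claim.
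\end{proof}

\begin{remark}
We may also take $X=e^{-\Lambda_\hb/v}$ and $Y=e^{-v\Lambda_\hb}$ in Proposition \ref{prop:rouche}. It follows that, for $\kappa<\infty$, every $\hb\in(0,1]^n$ with $\max_j|\log(\beta_j/\alpha_j)|\le1/(14\kappa)$ satisfies $\sigma_\hb(A)\cap\iu\R=\emptyset$ and $u_\hb(A)=u_\ha(A)$. This is an explicit tolerance for the approximation of orders in \cite{DHTT}, valid for stable and unstable matrices alike.
\end{remark}

\section{The $\ha$-order spectrum: A certified stability criterion}\label{s4}

Theorem \ref{thm:count} requires a lower bound for $\delta$. We now obtain one from the same polynomials $s_m$.

\subsection{Approximation of the margin}

Let $J=\diag(e^{\iu\pi\alpha_1/2},\dots,e^{\iu\pi\alpha_n/2})$. The matrices $z^\ha I$ with $z\in\iu\R\setminus\{0\}$ are precisely the matrices $J^{\pm1}e^{\pm t\Lambda}$ with $t\ge0$. Here and below, the two signs are chosen independently.

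\begin{definition}
Let $m\ge1$. A pair $(\hb,W)$ is \emph{$m$-admissible} if $\hb\in(0,1]^n$ satisfies \eqref{beta} and $W$ is a diagonal unitary matrix with $\|W-J\|\le2^{-m}$. For such a pair, we set
\[
 \Delta_m=\inf\big\{\mu\big(W^{\pm1}s_m(t\Lambda_\hb)^{\pm1}-A\big):t\ge0\big\},\qquad
 \epsilon_m=2^{9-m}(1+\|A\|)^2 .
\]
\end{definition}

The pair $(\ha,J)$ is always admissible. The other pairs allow us to work with rational numbers.

\begin{proposition}\label{prop:margin}
For every $A\in M_n(\C)$, every $\ha\in(0,1]^n$ and every $m$-admissible pair, we have $|\Delta_m-\delta|\le\epsilon_m/32$.
\end{proposition}

\begin{proof}
Put $\epsilon=4\cdot2^{-m}$. By Lemma \ref{lem:exp}(i), (iii),
\[
 \|W^{l}s_m(t\Lambda_\hb)^{-1}-J^{l}e^{-t\Lambda}\|\le\epsilon\qquad\text{for } t\ge0,\ l\in\{1,-1\}.
\]
Consider the two families $\{J^{\pm1}e^{\pm t\Lambda}\}$ and $\{W^{\pm1}s_m(t\Lambda_\hb)^{\pm1}\}$. Each member $Z$ of either family has a partner $Z'$ in the other family with $\|Z-Z'\|\le\epsilon$ or $\|Z^{-1}-Z'^{-1}\|\le\epsilon$. Let $s=\mu(Z-A)$, and let $\delta'$ be the infimum of $\mu(\,\cdot\,-A)$ over the family of $Z'$. Both families accumulate at $0$, so $\delta'\le\|A\|$. We claim that
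\begin{equation}\label{partner}
 \delta'\le s+4(1+\|A\|)^2\epsilon .
\end{equation}
This is clear if $\|Z-Z'\|\le\epsilon$ or $s\ge\|A\|$. Otherwise, choose a unit vector $x$ with $\|(Z-A)x\|=s$ and put $x'=Z'^{-1}Zx$. Then $\|Zx\|\le2\|A\|$, and hence $\|x'-x\|\le2\|A\|\epsilon$. It follows that
\[
 \delta'(1-2\|A\|\epsilon)\le\|(Z'-A)x'\|=\|Zx-Ax'\|\le s+2\|A\|^2\epsilon .
\]
Together with $\delta'\le\|A\|$, this proves \eqref{partner}. Now take the infimum over $Z$ in each of the two families.
\end{proof}

\subsection{Equivalence between stability and the eigenvalue condition}

The next theorem is our counterpart of \cite[Theorem 4.6]{DHTT}.

\begin{theorem}\label{thm:equiv}
Let $A\in M_n(\C)$ and $\ha\in(0,1]^n$ be arbitrary. Then conditions (i)--(iii) below are equivalent.
\begin{itemize}
\item[(i)] $\sigma_\ha(A)\subset\C_-$.
\item[(ii)] We have $\kappa<\infty$ and, for every $m\ge\log_2\kappa+11$ and every $m$-admissible pair,
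\begin{equation}\label{cert}
 \Delta_m\ge2\epsilon_m\quad\text{and}\quad B_m(A,\hb)\text{ has no eigenvalue in }\Omega .
\end{equation}
\item[(iii)] Condition \eqref{cert} holds for some $m\ge1$ and some $m$-admissible pair.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Then $\kappa<\infty$ and $u_\ha(A)=0$. For $m\ge\log_2\kappa+11$ we have $\delta\ge4\epsilon_m$, so Proposition \ref{prop:margin} gives $\Delta_m\ge2\epsilon_m$. Theorem \ref{thm:count} gives the second part of \eqref{cert}. Thus (ii) holds. To deduce (iii) from (ii), take the pair $(\ha,J)$.

Assume (iii). Proposition \ref{prop:margin} gives $\delta\ge\epsilon_m>0$. Hence $\sigma_\ha(A)\cap\iu\R=\emptyset$ and $m\ge\log_2\kappa+9$. Theorem \ref{thm:count} now shows that $u_\ha(A)=0$, which proves (i).
\end{proof}

\subsection{Algorithms and their cost}

In this subsection the entries of $A$ lie in $\mathbb Q+\iu\mathbb Q$. We put $n_A=\lceil\sum_{j,l}(|\Re a_{jl}|+|\Im a_{jl}|)\rceil$, so that $n_A\ge\|A\|$. The first algorithm adapts the bisection idea that Byers \cite{Byers} introduced for first order systems.

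\bigskip
\noindent{\bf Algorithm 1}
\smallskip\hrule\smallskip

\noindent{\bf Input:} $A$, $\ha$ and an integer $p\ge1$.

\noindent{\bf Step 1:} Put $m=p+5+\lceil2\log_2(1+n_A)\rceil$. Choose an $m$-admissible pair with rational $\hb$ and with the entries of $W$ in $\mathbb Q+\iu\mathbb Q$. Write $S=s_m(t\Lambda_\hb)$ and start with the interval $[0,n_A]$.

\noindent{\bf Step 2:} Let $\gamma$ be the midpoint of the current interval. For $l\in\{1,-1\}$, form the following Hermitian matrix polynomials in the real variable $t$:
\[
 (W^lS-A)^*(W^lS-A)-\gamma^2I,\qquad (W^l-AS)^*(W^l-AS)-\gamma^2S^2 .
\]
Keep the upper half of the interval if, for each of these four polynomials $Q$, the matrix $Q(0)$ is positive definite and $\det Q$ has no zero in $[0,\infty)$. Otherwise keep the lower half.

\noindent{\bf Step 3:} Repeat Step 2 until the interval has length at most $2^{-p-1}$.

\noindent{\bf Output:} The midpoint $\tilde\delta$ of the last interval.
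\smallskip\hrule

\bigskip
\noindent{\bf Algorithm 2}
\smallskip\hrule\smallskip

\noindent{\bf Input:} $A$ and $\ha$.

\noindent{\bf Step 1:} Run Algorithm 1 for $p=1,2,4,\dots$ until $\tilde\delta\ge2^{1-p}$.

\noindent{\bf Step 2:} Put $K=2^p(1+n_A)^2$ and $m=\lceil\log_2K\rceil+9$. Choose a rational $\hb\in(0,1]^n$ satisfying \eqref{beta} and a rational $h\in[\pi/2-1/K,\pi/2]$.

\noindent{\bf Step 3:} Count, with multiplicity, the eigenvalues $v$ of $B_m(A,\hb)$ with $\Re v>0$ and $|\Im(v-1/v)|\le h$.

\noindent{\bf Output:} This number. The matrix is declared stable if and only if it is zero.
\smallskip\hrule\bigskip

We use the following standard facts, see \cite[Chapters 8--11]{BPR}. For rational or Gaussian rational data, the operations listed here can be performed exactly, with a number of bit operations polynomial in the matrix size, the degrees and the bit lengths:
\begin{itemize}
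\item computing the determinant of a matrix polynomial in one variable;
\item square-free decomposition, and counting the real zeros of a polynomial in an interval;
\item counting the points of a finite subset of $\R^2$ defined by a bounded number of polynomial equations and inequalities.
\end{itemize}

\begin{theorem}\label{thm:cost}
Suppose that the real and imaginary parts of the entries of $A$ have numerators and denominators of at most $\tau$ bits, and that $2^{-\tau}\le\alpha_j\le1$ for all $j$. Suppose also that each $\alpha_j$ can be approximated to within $2^{-q}$ at a cost polynomial in $q$ and $\tau$. Then the following statements hold.
\begin{itemize}
\item[(i)] Algorithm 1 returns $\tilde\delta$ with $|\tilde\delta-\delta|\le2^{-p}$. Its bit cost is polynomial in $n$, $\tau$ and $p$.
\item[(ii)] Algorithm 2 terminates if and only if $\sigma_\ha(A)\cap\iu\R=\emptyset$. In this case it returns $u_\ha(A)$, and its bit cost is polynomial in $n$, $\tau$ and $\log\kappa$.
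\end{itemize}
\end{theorem}

\begin{proof}
(i) By continuity of the eigenvalues, the test in Step 2 succeeds exactly when all four polynomials are positive definite for every $t\ge0$. This means that $\mu(W^{\pm1}S^{\pm1}-A)>\gamma$ for all $t\ge0$ and all signs. Success therefore implies $\Delta_m\ge\gamma$, and failure implies $\Delta_m\le\gamma$. Hence $|\tilde\delta-\Delta_m|\le2^{-p-1}$. Proposition \ref{prop:margin} and the choice of $m$ give $|\Delta_m-\delta|\le2^{-p-1}$.

We can take $\beta_j$ with $O(m+\tau)$ bits. We can take the entries of $W$ in the form $(1+\iu r_j)/(1-\iu r_j)$, where $r_j$ is a dyadic approximation of $\tan(\pi\alpha_j/4)$ with $O(m)$ bits. Both $m$ and the number of bisections are $O(p+\tau+\log n)$. The polynomials $Q$ have degree at most $2m$ and coefficients of polynomial bit length. Definiteness of $Q(0)$ is decided by its leading principal minors. The facts above now give the cost bound.

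(ii) If $\delta=0$, then always $\tilde\delta\le2^{-p}$, and Step 1 never ends. If $\delta>0$, it ends at the latest when $3\cdot2^{-p}\le\delta$, so $p=O(\log\kappa)$. On termination we have $\delta\ge2^{-p}$, and hence $K\ge\kappa$. By Theorem \ref{thm:count}, including \eqref{collar}, Step 3 returns $u_\ha(A)$. To carry out this step, compute the square-free decomposition of the characteristic polynomial of $B_m(A,\hb)$. For each factor $\chi$, count the real solutions of
\[
 \Re\chi(x+\iu y)=\Im\chi(x+\iu y)=0,\qquad x>0,\qquad y^2(x^2+y^2+1)^2\le h^2(x^2+y^2)^2 .
\]
We can choose $h$ with $O(m)$ bits. All degrees and bit lengths are then polynomial in $n$, $\tau$ and $\log\kappa$.
\end{proof}

\begin{remark}
The theorem covers rational orders written in binary. For such orders, the eigenvalue problems of \cite{DHTT,DH} can have size exponential in $\tau$.
\end{remark}

\begin{remark}
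Algorithm 2 of \cite{DHTT} assumes that $A$ is real and $A+A^{\mathrm T}$ is negative definite. In that case $\Re\,x^*(z^\ha I-A)x>0$ for $x\ne0$ and $z\in\C_{\ge0}$, so $A$ is stable for every $\ha$. The algorithms above also cover the matrices whose stability depends on the orders.
\end{remark}

\section{The optimal size of an eigenvalue test}\label{s5}

We now ask whether a different construction could give a substantially smaller eigenvalue problem. Some restriction on the way in which $A$ enters is necessary, since otherwise the answer could be encoded in a $1\times1$ matrix.

\begin{definition}
An \emph{eigenvalue test of size $M$} consists of matrices $E,F\in\C^{M\times M}$, $U\in\C^{M\times n}$, $V\in\C^{n\times M}$ and an arbitrary set $\Theta\subset\C$. It \emph{accepts} $A$ if
\[
 \det(vE-F-UAV)\ne0\qquad\text{for all }v\in\Theta .
\]
For $K\ge4$, the test is \emph{$K$-correct} for $\ha$ if, among the matrices $A\in M_n(\C)$ with $\kappa_\ha(A)\le K$, it accepts exactly the stable ones. We denote the least size of such a test by $\mathcal M_\ha(K)$.
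\end{definition}

The data of a test may depend on $\ha$ and $K$ in any way, but not on $A$. The pencil of \cite{DH} is of this form. So is ours: we have $B_m(A,\ha)=B_m(0,\ha)+UAV$ with
\[
 U=(0,\dots,0,P_{2m}^{-1})^{\mathrm T},\qquad V=(\Lambda^m/m!,\dots,\Lambda,I,0,\dots,0).
\]
Hence Theorem \ref{thm:count} gives
\begin{equation}\label{upper}
 \mathcal M_\ha(K)\le2n(\lceil\log_2K\rceil+9).
\end{equation}

The matrix $-I$ is stable and has $\kappa=4$. Thus, for a $K$-correct test, the pencil $\mathcal L(v)=vE-F+UV$ is invertible on $\Theta$. With $G(v)=V\mathcal L(v)^{-1}U$, we have
\begin{equation}\label{G}
 \det(vE-F-UAV)=\det\mathcal L(v)\,\det\big(I-(A+I)G(v)\big),\qquad v\in\Theta .
\end{equation}
The same is true for a test that is $K$-correct on real matrices only. We call a test \emph{diagonal} if, on $\Theta$, the matrix $G$ is diagonal and $G_{jj}=G_{ll}$ whenever $\alpha_j=\alpha_l$. The test of \cite{DH} and the test given by \eqref{P} with $\hb=\ha$ are diagonal.

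\subsection{Rigidity of correct tests}

Fix $0<a<b\le1$ and put $\theta=b/a$. In the rest of this section, $C$ denotes constants that depend only on $a$ and $b$ and may change from line to line. The meaning of ``large'' also depends only on $a$ and $b$. Suppose that each of $a$ and $b$ occurs at least $k\ge1$ times in $\ha$. Let $\mathcal E_1$ and $\mathcal E_2$ be coordinate subspaces of dimension $k$ belonging to $a$ and $b$, respectively. Let $G_1(v)$ and $G_2(v)$ be the corresponding $k\times k$ principal submatrices of $G(v)$, and put
\[
 h_1(z)=\frac1{1+z^a},\qquad h_2(z)=\frac1{1+z^b}.
\]

\begin{proposition}\label{prop:rigid}
Let $K$ be large. For every $K$-correct test and every $\omega>0$, there is $v\in\Theta$ such that
\begin{equation}\label{rigid}
 \|G_j(v)-h_j(\iu\omega)I\|\le CK^{-1/6},\qquad j=1,2 .
\end{equation}
If $k\ge2$ and the test is diagonal but $K$-correct on real matrices only, then there is $v\in\Theta$ such that \eqref{rigid} holds for $G(v)$ or for its entrywise conjugate $\overline{G(v)}$.
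\end{proposition}

\begin{proof}
\emph{Step 1: Perturbations of rank one.} Put $\eta=(48/K)^{1/3}\le1$ and $\mathbb H=\C_{\ge0}\cup\{\infty\}$. Let $H(z)=(z^\ha I+I)^{-1}$, with $H(\infty)=0$. Then $\|H\|\le1$ on $\mathbb H$. For vectors with $\|x\|\,\|y\|\le2$, define
\[
 \mathcal W(x,y)=\{y^*H(z)x:z\in\mathbb H\},\qquad \Gamma(x,y)=\{y^*H(z)x:z\in\iu\R\cup\{\infty\}\}.
\]
Let $\dist(\zeta,\Gamma(x,y))\ge\eta$. Then $|\zeta|\ge\eta$, and $A=-I+\zeta^{-1}xy^*$ satisfies $1+\|A\|\le4/\eta$. On the imaginary axis,
\[
 (z^\ha I-A)^{-1}=H+\frac{Hxy^*H}{\zeta-y^*Hx}
\]
has norm at most $3/\eta$. Hence $\kappa_\ha(A)\le48/\eta^3=K$. This matrix fails to be stable exactly when $\zeta\in\mathcal W(x,y)$. By \eqref{G} and correctness, we conclude that, whenever $\dist(\zeta,\Gamma(x,y))\ge\eta$,
\begin{equation}\label{iff}
 \zeta\in\mathcal W(x,y)\iff \zeta=y^*G(v)x\ \text{ for some }v\in\Theta .
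\end{equation}
In particular,
\begin{equation}\label{near}
 \dist\big(y^*G(v)x,\mathcal W(x,y)\big)<\eta\qquad\text{for all }v\in\Theta .
\end{equation}

\emph{Step 2: The blocks are almost scalar.} Fix unit vectors $e_j\in\mathcal E_j$. For $v\in\Theta$, write $G=G(v)$ and $g_j=e_j^*Ge_j$. If $x,y\in\mathcal E_1\cup\mathcal E_2$ are orthogonal unit vectors, then $\mathcal W(x,y)=\{0\}$, so $|y^*Gx|<\eta$. Therefore $\|G_jx-(x^*Gx)x\|\le\eta$ for every unit vector $x\in\mathcal E_j$. If also $x\perp e_j$, the orthogonal pair $(x\pm e_j)/\sqrt2$ gives $|x^*Gx-g_j|\le4\eta$. Splitting a vector into its components along and orthogonal to $e_j$, we find
\begin{equation}\label{scalar}
 \|G_j-g_jI\|\le6\eta .
\end{equation}
Now apply \eqref{near} to $x=e_1+e_2$ and $y=e_1+\bar\lambda e_2$, where $|\lambda|\le1$. It follows that there is $z\in\mathbb H$ with
\begin{equation}\label{mix}
 |g_1+\lambda g_2-h_1(z)-\lambda h_2(z)|\le3\eta .
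\end{equation}

\emph{Step 3: Convexity.} The sector $|\arg w|\le a\pi/2$ is the intersection of two closed half-planes that do not contain $-1$. Hence $h_1$ maps $\mathbb H$ homeomorphically onto the intersection $\mathcal D$ of two closed discs, whose common radius $R$ depends only on $a$. The point $\zeta_0=h_1(\iu\omega)$ lies on the boundary of one of them. If $\nu$ is the outer unit normal there, then
\begin{equation}\label{convex}
 \Re\big(\bar\nu(\zeta-\zeta_0)\big)\le-\frac{|\zeta-\zeta_0|^2}{2R}\qquad\text{for }\zeta\in\mathcal D .
\end{equation}
For $\Re z>0$, we have
\[
 \Big|\frac{h_2'(z)}{h_1'(z)}\Big|=\theta|z|^{b-a}\frac{|1+z^a|^2}{|1+z^b|^2}
 \le2\theta\,\frac{|z|^{b-a}+|z|^{b+a}}{1+|z|^{2b}}\le2\theta .
\]
Since $\mathcal D$ is convex, this gives
\begin{equation}\label{lip}
 |h_2(z)-h_2(\iu\omega)|\le2\theta|h_1(z)-\zeta_0|\qquad\text{for }z\in\mathbb H .
\end{equation}
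The set $\mathcal D$ contains a closed disc of some radius $r_0=r_0(a)$ about $1/2$. For large $K$ we have $\eta\le r_0$. By convexity, $\mathcal D$ then contains the disc of radius $\eta$ about $\zeta_1=\zeta_0+(\eta/r_0)(1/2-\zeta_0)$. By \eqref{iff} with $x=y=e_1$, there is $v\in\Theta$ for which $g_1=\zeta_1$. Thus $|g_1-\zeta_0|\le C\eta$.

For this $v$, choose $\lambda$ with $|\lambda|=\sqrt\eta$ such that $\bar\nu\lambda(g_2-h_2(\iu\omega))$ is real and nonnegative. Take $z$ from \eqref{mix} and put $s=|h_1(z)-\zeta_0|$. Then \eqref{mix}--\eqref{lip} give
\[
 \sqrt\eta\,|g_2-h_2(\iu\omega)|\le C\eta-\frac{s^2}{2R}+2\theta\sqrt\eta\,s\le(C+2R\theta^2)\eta .
\]
Together with \eqref{scalar}, this proves \eqref{rigid}.

\emph{Step 4: Diagonal tests on real matrices.} Since $k\ge2$, we can choose $e_j$ orthogonal to $\bar e_j$. Let $\mathcal E$ be the span of $e_1$ and $e_2$. For $x,y\in\mathcal E$, use in Step 1 the real matrix
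\[
 A=-I+\zeta^{-1}xy^*+\overline{\zeta^{-1}xy^*}.
\]
The orthogonal subspaces $\mathcal E$ and $\overline{\mathcal E}$ and the orthogonal complement of their sum are invariant under $A$, $z^\ha I$ and $G(v)$. The restriction of $z^\ha I-A$ to $\overline{\mathcal E}$ is the conjugate of the restriction of $\bar z^\ha I-A$ to $\mathcal E$. So the bound for $\kappa$ and the condition for stability are unchanged. The test rejects $A$ exactly when $\zeta$ equals $y^*G(v)x$ or $y^*\overline{G(v)}x$ for some $v\in\Theta$. Hence \eqref{iff} and \eqref{near} hold for $x,y\in\mathcal E$ if we admit the matrices $\overline{G(v)}$ along with $G(v)$. Since the test is diagonal, \eqref{scalar} is trivial and \eqref{mix} follows from \eqref{near}. Step 3 applies without change.
\end{proof}

\subsection{Rational curves close to a power curve}

Proposition \ref{prop:rigid} will lead to a rationally parametrized curve that passes close to many points of the curve $y=x^\theta$. The next lemma bounds its degree from below. Its last step is the length--area method \cite{Ahlfors}; related energy estimates for rational functions appear in Gonchar's work on Zolotarev problems \cite{Gonchar}. We also use Bloch's theorem \cite[Chapter XII]{Conway}: if $\Phi$ is holomorphic in a disc of radius $r$ about $w$, then its image contains a disc of radius $c_0r|\Phi'(w)|$, where $c_0>0$ is an absolute constant.

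For a positive integer $L$, we consider the condition
\begin{equation}\label{dio}
 |\theta-p/q|\ge e^{-L/4}\qquad\text{for all integers } p,q \text{ with } 1\le q\le L .
\end{equation}

\begin{lemma}\label{lem:curve}
Let $\theta$ be irrational, and let $L$ be a large integer satisfying \eqref{dio}. Let $f$ and $g$ be rational functions of degree at most $d$. Suppose that, for at least half of the points $t$ of the grid $L^{-4}\mathbb Z\cap[0,L)$, there is $v_t\in\C$ with
\[
 |f(v_t)-e^t|\le e^{-L}\quad\text{and}\quad |g(v_t)-e^{\theta t}|\le e^{-L}.
\]
Then $d\ge L/200$.
\end{lemma}

\begin{proof}
Suppose that $d<L/200$, and call the grid points in the hypothesis \emph{good}. The function $f$ is not constant, and $g\not\equiv0$. Put
\[
 \phi=\frac{g'/g}{f'/f}-\theta .
\]
The two logarithmic derivatives vanish at infinity and have a common denominator of degree at most $4d$, so $\deg\phi\le4d$. Their residues are integers and $\theta$ is irrational, so $\phi\not\equiv0$. Let $\mathcal X$ be the set of finite values taken by $\log|f|$ at the critical points of $f$ and at the zeros and poles of $g$ and $\phi$ on the Riemann sphere. It has at most $2d+2d+8d=12d$ elements.

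\emph{Step 1: $\phi$ is small on many level sets of $|f|$.} Divide $[0,L)$ into half-open intervals of length $L^{-2}$. Each contains $L^2$ grid points, and at least one third of the intervals contain at least $L^2/4$ good points. Among these, keep the intervals whose left endpoint has distance at least $1$ from $\mathcal X$. Their union $\mathcal T$ is disjoint from $\mathcal X$ and has length at least $L/3-36d\ge L/7$.

Fix a kept interval with left endpoint $t_0$, and let $D=\{|w-t_0|<1\}$. On $D$, the solutions of $f(v)=e^w$ form at most $d$ injective holomorphic branches $v=\psi(w)$ with values in the sphere. For each branch, the functions $g\circ\psi$ and $\phi\circ\psi$ have no zeros or poles. Each of them is constant or takes every value at most $4d$ times. Let $\Phi$ be a holomorphic logarithm of either function. Its image cannot contain $4d+1$ distinct points that are congruent modulo $2\pi\iu$, so it contains no disc of radius greater than $4\pi d$. Bloch's theorem gives $|\Phi'(w)|\le CL$ for $|w-t_0|\le1/2$. Consequently, both logarithms vary by at most $C/L$ on $D'=\{|w-t_0|\le2L^{-2}\}$. In particular,
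\begin{equation}\label{flat}
 |\phi(\psi(w))-\phi_0|\le|\phi_0|/2\quad\text{on }D',\qquad\text{where }\phi_0=\phi(\psi(t_0)).
\end{equation}

For every good $t$ in the interval, we can write $f(v_t)=e^{w_t}$ with $|w_t-t|\le2e^{-L}$. Then $w_t\in D'$, and $v_t=\psi(w_t)$ for some branch. Since $L^2/4>d$, two different good points $t,t'$ use the same branch $\psi$. For this branch, put $\chi(w)=\log g(\psi(w))-\theta w$, so that $\chi'=\phi\circ\psi$. Both $\chi(w_t)$ and $\chi(w_{t'})$ lie within $Ce^{-L}$ of $2\pi\iu\mathbb Z$, and they differ by at most $C/L$. Hence they differ by at most $Ce^{-L}$. On the other hand, \eqref{flat} gives
\[
 |\chi(w_t)-\chi(w_{t'})|\ge\tfrac12|\phi_0|\,|w_t-w_{t'}|\ge\tfrac14|\phi_0|L^{-4}.
\]
Therefore $|\phi\circ\psi|\le CL^4e^{-L}<e^{-3L/4}$ on $D'$. We have shown that, for every $t\in\mathcal T$, there is a point $v$ with $f(v)=e^t$ and $|\phi(v)|<e^{-3L/4}$.

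\emph{Step 2: $\phi$ is not small along a whole level curve.} Starting from this point, continue the solution $v(s)$ of $f(v(s))=e^{t+\iu s}$ for $s\ge0$. This is possible because $t\notin\mathcal X$. The curve first closes at $s=2\pi q$ for some integer $1\le q\le d$. If $p$ is the winding number of $g$ along it, then
\[
 \int_0^{2\pi q}\phi(v(s))\,\du s=2\pi(p-q\theta).
\]
By \eqref{dio}, we have $|\phi|\ge e^{-L/4}$ somewhere on the curve. In particular, $\phi$ is not constant.

\emph{Step 3: Length and area.} Let $\mathcal R=\{v:e^{-3L/4}<|\phi(v)|<e^{-L/4}\}$. Put $\varrho=|\phi'/\phi|/|f'/f|$ on $\mathcal R$ and $\varrho=0$ elsewhere. Along the closed curve from Step 2, the function $\log|\phi|$ crosses the interval $(-3L/4,-L/4)$ at least twice. Thus $\int\varrho\,\du s\ge L$, and the Cauchy--Schwarz inequality gives $\int\varrho^2\,\du s\ge L^2/(2\pi d)$. The last bound holds a fortiori for the integral over the whole level set $\{|f|=e^t\}$. We integrate it over $t\in\mathcal T$ and use $\du t\,\du s=|f'/f|^2\,\du x\,\du y$, where $v=x+\iu y$. This yields
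\[
 \frac L7\cdot\frac{L^2}{2\pi d}\le\iint_{\mathcal R}\Big|\frac{\phi'}\phi\Big|^2\du x\,\du y=\deg\phi\cdot2\pi\cdot\frac L2\le4\pi dL .
\]
Hence $L^2\le56\pi^2d^2$, so $L<24d$. This contradicts $d<L/200$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $0<a<b\le1$, with $\theta=b/a$ irrational. There is $K_0=K_0(a,b)$ with the following property. Let $K\ge K_0$, and assume that
\[
 L=\Big\lfloor\frac{\log K}{12(\theta+1)}\Big\rfloor
\]
satisfies \eqref{dio}. If each of $a$ and $b$ occurs at least $k\ge1$ times in $\ha\in(0,1]^n$, then
\[
 \mathcal M_\ha(K)\ge kL/200 .
\]
For $k\ge2$, the same bound holds for the size of every diagonal test that is $K$-correct on real matrices.
\end{theorem}

\begin{proof}
Consider a $K$-correct test of size $M$. For each $t\in L^{-4}\mathbb Z\cap[0,L)$, Proposition \ref{prop:rigid} with $\omega_t=e^{t/a}$ provides a point $v_t\in\Theta$ satisfying \eqref{rigid}. In the real diagonal case, we obtain this for at least half of the grid points, after replacing $E,F,U,V,\Theta$ by their complex conjugates if necessary. Below, $t$ runs through these at most $L^5$ points.

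Put $d=\lfloor M/k\rfloor$ and fix $j\in\{1,2\}$. We reduce $G_j$ to a scalar function of degree at most $d$, using a dimension count familiar from the theory of minimal polynomial bases \cite{Forney}. Write $G_j=V_j\mathcal L^{-1}U_j$, where $U_j$ consists of $k$ columns of $U$ and $V_j$ of $k$ rows of $V$. Consider the identity
\[
 \mathcal L(v)\xi(v)=U_j\mathbf p(v)
\]
for vector polynomials with $\deg\xi<d$ and $\deg\mathbf p\le d$. It imposes $M(d+1)$ homogeneous linear equations on $Md+k(d+1)$ unknowns. Since $k(d+1)>M$, there is a nonzero solution. After removing common factors, we may assume that $\xi$ and $\mathbf p$ never vanish together. As $\mathcal L$ is invertible on $\Theta$, it follows that $\mathbf p\ne0$ there. The vector polynomial $\mathbf q=V_j\xi$ has degree at most $d$ and equals $G_j\mathbf p$ on $\Theta$. Thus
\[
 \mathbf e_t:=\mathbf q(v_t)-h_j(\iu\omega_t)\mathbf p(v_t)\quad\text{satisfies}\quad \|\mathbf e_t\|\le CK^{-1/6}\|\mathbf p(v_t)\| .
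\]

Let $\ell$ be a linear functional on $\C^k$ with independent standard complex Gaussian coefficients. For a fixed vector $x$, each of the events $|\ell(x)|<L^{-3}\|x\|$ and $|\ell(x)|>L^3\|x\|$ has probability at most $L^{-6}$. Since $2L^5L^{-6}<1$, we can choose $\ell$ such that $|\ell(\mathbf p(v_t))|\ge L^{-3}\|\mathbf p(v_t)\|$ and $|\ell(\mathbf e_t)|\le L^3\|\mathbf e_t\|$ for all $t$. The rational function $r_j=\ell(\mathbf q)/\ell(\mathbf p)$ has degree at most $d$, and
\[
 |r_j(v_t)-h_j(\iu\omega_t)|\le CL^6K^{-1/6}\le CL^6e^{-2(\theta+1)L}.
\]
We have $|h_j(\iu\omega_t)|\ge e^{-\theta L}/2$. Hence, for large $L$, the value $r_j(v_t)$ is nonzero and
\[
 \Big|\frac1{r_j(v_t)}-\frac1{h_j(\iu\omega_t)}\Big|\le CL^6e^{-2L}\le e^{-L}.
\]
Now $1/h_1(\iu\omega_t)=1+e^{\iu\pi a/2}e^t$ and $1/h_2(\iu\omega_t)=1+e^{\iu\pi b/2}e^{\theta t}$. Therefore
\[
 f=e^{-\iu\pi a/2}(1/r_1-1),\qquad g=e^{-\iu\pi b/2}(1/r_2-1)
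\]
satisfy the hypothesis of Lemma \ref{lem:curve}. We conclude that $M/k\ge d\ge L/200$.
\end{proof}

Combining this bound with \eqref{upper}, we obtain the following description of the least size.

\begin{theorem}\label{thm:opt}
\begin{itemize}
\item[(i)] There are absolute constants $c,K_0>0$ such that, for all $n\ge2$ and $K\ge K_0$,
\[
 c\,n\log K\le\max_{\ha\in(0,1]^n}\mathcal M_\ha(K)\le2n(\lceil\log_2K\rceil+9).
\]
For $n\ge4$, this remains true if we use diagonal tests and require correctness on real matrices only.
\item[(ii)] For fixed $\ha$, the function $\mathcal M_\ha(K)$ is bounded if all ratios $\alpha_j/\alpha_l$ are rational. Otherwise,
\[
 0<\limsup_{K\to\infty}\frac{\mathcal M_\ha(K)}{\log K}<\infty .
\]
\item[(iii)] If some ratio $\alpha_j/\alpha_l$ is irrational and not a Liouville number, then the lower limit of $\mathcal M_\ha(K)/\log K$ is positive as well.
\end{itemize}
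\end{theorem}

\begin{proof}
The logarithmic upper bounds follow from \eqref{upper}. If $\theta$ is irrational and not a Liouville number, then $|\theta-p/q|\ge c_1q^{-c_2}$ for some $c_1,c_2>0$ and all fractions $p/q$. So \eqref{dio} holds for all large $L$, and Theorem \ref{thm:lower} with $k=1$ gives (iii). The choice $a=1/\sqrt2$, $b=1$ and $k=\lfloor n/2\rfloor$ gives (i).

For any irrational $\theta$, let $q_i$ be the denominators of its convergents. The best approximation property of continued fractions gives $|\theta-p/q|\ge1/(2q_i^2)$ for $1\le q<q_i$. Hence \eqref{dio} holds for $L=q_i-1$ and all large $i$. Theorem \ref{thm:lower} with $K=e^{12(\theta+1)L}$ shows that the upper limit in (ii) is positive.

Finally, let $\alpha_j=p_j\gamma$ with positive integers $p_j$. Here we use the known substitution $v=z^\gamma$ \cite{DH,Petras}. Take $E=I$, and let $F$ be a direct sum of nilpotent Jordan blocks of sizes $p_j$. Choose $U$ and $V$ so that $V(vI-F)^{-1}U=\diag(v^{-p_j})$. Then $\det(vI-F-UAV)=\det(\diag(v^{p_j})-A)$. With $\Theta=\{0\}\cup\{|\arg v|\le\gamma\pi/2\}$, this test is correct for every $A$.
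\end{proof}

\section{Examples}\label{s6}

In both examples the condition number can be estimated by hand.

\begin{example}
Consider \eqref{sys} with
\[
 A=\begin{pmatrix}0&1&0\\0&0&1\\-1&0&0\end{pmatrix},\qquad s=\alpha_1+\alpha_2+\alpha_3\ge1 .
\]
The matrix $A+A^{\mathrm T}$ has trace zero, so Algorithm 2 of \cite{DHTT} does not apply. We have $\|A\|=1$ and $\det(z^\ha I-A)=z^s+1$. Thus $A$ is stable for $s<2$, and $u_\ha(A)=2$ for $s>2$. Every cofactor of $z^\ha I-A$ has the form $\pm z^c$ with $0\le c\le s$. On the imaginary axis, $|z^s+1|\ge\max\{1,|z|^s\}\,|\sin(\pi s/2)|$. Hence
\[
 \delta\ge\tfrac13|\sin(\pi s/2)|\ge\tfrac13|s-2|,\qquad \kappa\le\frac{12}{|s-2|}.
\]
For $\ha=(1/\sqrt2,\,1/\sqrt3,\,8/\sqrt{125})$, we have $2-s\approx1.197\cdot10^{-6}$, so $\kappa<2^{24}$. Although this system is very close to instability, Theorem \ref{thm:count} guarantees the correct answer with $m=33$, that is, with a matrix of size $198$.
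\end{example}

\begin{example}\label{ex:rational}
Let $\ha=(a,a,b,b)$ with $a=1/2$ and $b=1/\sqrt2$, and let $K\ge1000$. Suppose that replacing $\ha$ by $(a',a',b',b')\in(0,1]^4$, where $b'/a'=p/q$ in lowest terms, gives the correct stability verdict for all real $A$ with $\kappa_\ha(A)\le K$.

Let $R_\varphi$ be the plane rotation by the angle $\varphi$, and take $A=R_\varphi\oplus(-I_2)$ with $\varphi=a\pi/2\pm\arcsin(4/K)$. Since $R_\varphi$ is normal, $\delta=4/K$ and $\kappa=K$. This matrix is stable for the original orders exactly when $\varphi>a\pi/2$, and for the new orders exactly when $\varphi>a'\pi/2$. Hence $|a'-a|\le4/K$. In the same way, $|b'-b|\le4/K$. It follows that
\[
 \frac1{3q^2}\le\frac{|p^2-2q^2|}{q^2(p/q+\sqrt2)}=\Big|\frac pq-\sqrt2\Big|\le\frac{20}K .
\]
The eigenvalue problems of \cite{DHTT,DH} for the new orders therefore have size at least $2(p+q)\ge4\sqrt{K/60}>\sqrt K/2$. For $K=2^{40}$, this exceeds $500\,000$. The test of Theorem \ref{thm:count} is correct on the same matrices and has size $392$.
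\end{example}

\section{Conclusions}

For any coefficient matrix and any orders in $(0,1]$, the unstable roots can be counted by an explicit eigenvalue problem of size $O(n\log\kappa)$, provided that no root lies on the imaginary axis. The margin needed to certify the count is computable without structural assumptions on the matrix. This answers, by an algorithm, the question about bounds for the stability radius raised in \cite{DHTT,DH}. Within the class of tests defined in Section \ref{s5}, the order $n\log\kappa$ cannot be reduced in the worst case.

The results have three limitations. If a root lies exactly on the imaginary axis, Algorithm 1 gives arbitrarily small upper bounds for the margin, but Algorithm 2 does not terminate. The cost bounds refer to exact rational arithmetic; the matrix $B_m$ can be badly scaled, and we make no claim about its behaviour in fixed floating-point precision. Finally, for tests that need to be correct only on real matrices, we have proved the lower bound in the diagonal case only.

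\begin{thebibliography}{99}

\bibitem{Ahlfors}
L. V. Ahlfors,
{\em Conformal Invariants: Topics in Geometric Function Theory.}
New York: McGraw-Hill, 1973.

\bibitem{BPR}
S. Basu, R. Pollack and M.-F. Roy,
{\em Algorithms in Real Algebraic Geometry}, 2nd ed.
Berlin: Springer, 2006.

\bibitem{BK}
O. Brandibur and E. Kaslik,
Exact stability and instability regions for two-dimensional linear autonomous multi-order systems of fractional-order differential equations.
{\em Fractional Calculus and Applied Analysis}, {\bf 24} (2021), pp. 225--253.

\bibitem{Bus}
M. Bus{\l}owicz,
Stability analysis of continuous-time linear systems consisting of $n$ subsystems with different fractional orders.
{\em Bulletin of the Polish Academy of Sciences: Technical Sciences}, {\bf 60} (2012), no. 2.

\bibitem{Byers}
R. Byers,
A bisection method for measuring the distance of a stable matrix to the unstable matrices.
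{\em SIAM Journal on Scientific and Statistical Computing}, {\bf 9} (1988), pp. 875--881.

\bibitem{CMV}
W. J. Cody, G. Meinardus and R. S. Varga,
Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems.
{\em Journal of Approximation Theory}, {\bf 2} (1969), pp. 50--65.

\bibitem{Conway}
J. B. Conway,
{\em Functions of One Complex Variable I}, 2nd ed.
New York: Springer, 1978.

\bibitem{Deng}
W. Deng, C. Li and J. L\"u,
Stability analysis of linear fractional differential system with multiple time delays.
{\em Nonlinear Dynamics}, {\bf 48} (2007), pp. 409--416.

\bibitem{DH}
K. Diethelm and S. Hashemishahraki,
A stability testing algorithm for incommensurate fractional differential equation systems.
Preprint (2026), arXiv:2603.02269.

\bibitem{DHTT}
K. Diethelm, S. Hashemishahraki, H. D. Thai and H. T. Tuan,
A constructive approach for investigating the stability of incommensurate fractional differential systems.
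arXiv:2312.00017.

\bibitem{Forney}
G. D. Forney, Jr.,
Minimal bases of rational vector spaces, with applications to multivariable linear systems.
{\em SIAM Journal on Control}, {\bf 13} (1975), pp. 493--520.

\bibitem{Gonchar}
A. A. Gonchar,
Zolotarev problems connected with rational functions.
{\em Mathematics of the USSR-Sbornik}, {\bf 7} (1969), pp. 623--635.

\bibitem{NT}
Y. Nakatsukasa and L. N. Trefethen,
Reciprocal-log approximation and planar PDE solvers.
{\em SIAM Journal on Numerical Analysis}, {\bf 59} (2021), pp. 2801--2822.

\bibitem{Petras}
I. Petr\'a\v s,
Stability of fractional-order systems with rational orders: A survey.
{\em Fractional Calculus and Applied Analysis}, {\bf 12} (2009), pp. 269--298.

\bibitem{Sabatier}
J. Sabatier, C. Farges and J.-C. Trigeassou,
A stability test for non-commensurate fractional order systems.
{\em Systems and Control Letters}, {\bf 62} (2013), pp. 739--746.

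\bibitem{SV}
E. B. Saff and R. S. Varga,
Geometric overconvergence of rational functions in unbounded domains.
{\em Pacific Journal of Mathematics}, {\bf 62} (1976), pp. 523--549.

\bibitem{Stahl}
H. Stahl,
Best uniform rational approximation of $x^\alpha$ on $[0,1]$.
{\em Bulletin of the American Mathematical Society}, {\bf 28} (1993), pp. 116--122.

\bibitem{Stanis}
R. Stanis{\l}awski,
Modified Mikhailov stability criterion for continuous-time noncommensurate fractional-order systems.
{\em Journal of the Franklin Institute}, {\bf 359} (2022), pp. 1677--1688.

\bibitem{YH}
J. Yang and X. Hou,
A criterion for asymptotic stability of general fractional-order linear time-invariant systems with incommensurate orders.
Preprint (2022), arXiv:2202.09627.

\end{thebibliography}
\end{document}
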